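# Testing Strategic Experts Who Know Almost Everything

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert who knows part of what will happen may use that knowledge to fabricate a complete theory. We ask which gaps in his knowledge a test can expose when the tester does not know where the gaps are. Data are unbounded and tests are Borel. An expert is exposed if, however he randomizes over theories, he is rejected with certainty on a generic path among those he considers possible.

For any function $g$ that increases to infinity, however slowly, we construct a test that accepts the data-generating process with probability one and exposes every expert who, for infinitely many $n$, is ignorant of at least $g(n)$ of the first $n$ outcomes. The expert may know all other outcomes, either outright or as functions of the unknown outcomes in a bounded number of preceding periods. Conversely, one test can expose a family of gaps only if the family admits such a function $g$.

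The bound on dependence cannot be dropped. If the known outcomes may depend on the whole past, then every test that accepts the data-generating process is passed by some expert whose unknown periods have upper density one.

## 1. Introduction

Advice is bought because the adviser is believed to know something that the client does not. Few advisers know everything, and few know nothing. A client who pays for a complete account of an uncertain environment should therefore worry about the expert who knows a good deal and invents the rest. This paper asks whether data can discredit him.

Suppose that an outcome, 0 or 1, is observed in every period. At the outset an expert, Bob, hands a theory to a tester, Alice. The theory is a probability measure $P$ on infinite sequences of outcomes, or paths. Alice has committed to a set $A_P$ of paths on which $P$ will be accepted. She does not want to dismiss a correct theory, so she requires

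$$P(A_P)\ge 1-\varepsilon\quad\text{for every }P. \tag{1.1}$$

Bob knows the test and may draw his theory at random. This often allows him to pass on all paths without knowing anything. Foster and Vohra (1998) prove this for calibration, and Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) prove it for broad classes of tests. There are exceptions. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009b) construct tests that satisfy (1.1) and that every randomization fails on some paths. In the latter paper, it fails on all paths outside a first-category set.

Our starting point is Olszewski and Sandroni (2009a), who ask how much these exceptions achieve. They find two limits that apply to every test. Bob can postpone rejection for any given number of periods. He can also pass on a set of paths that has probability close to one under any given measure. So Bob passes whenever he can rule out a suitable set of paths. How much must he know in order to do so?

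Against the test of Olszewski and Sandroni (2009b), he needs very little. For all but countably many paths, it is enough to know the outcomes in a suitable set of periods, which can be as sparse as we like (section 3.1). Passing that test is compatible with nearly total ignorance.

We construct a test for which the opposite is true. Alice chooses a function $g$ that increases to infinity, say $\log\log n$. Let $D$ be the set of periods whose outcomes Bob does not know, and suppose that $D$ contains at least $g(n)$ of the first $n$ periods for infinitely many $n$. Bob may know every other outcome. Alice knows neither $D$ nor what Bob knows, and $D$ may be absent for arbitrarily long stretches of time. Even so, every randomization fails with certainty on a generic path consistent with Bob's knowledge. The same holds if Bob knows the other outcomes as functions of the unknown outcomes in a bounded number of preceding periods.

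The test is a form of cross-validation. From time to time Alice erases one bit from a summary of the data and asks the theory to recover it from the rest, including later data. The bits are selected so that a true theory, whatever it is, makes at most two mistakes in expectation. A fabricated theory makes infinitely many on a generic path.

Two further results mark the boundary of this one. First, the function $g$ is necessary: every test has a rate below which ignorance goes unnoticed. We thereby characterize the families of gaps that a single test can expose. Second, the bound on dependence is essential. If the outcomes that Bob knows may depend on unknown outcomes in the remote past, then every test is passed by some expert who is ignorant on a set of periods of upper density one.

Section 2 contains the definitions. Section 3 presents the main result and the test. Section 4 presents the two limits, and section 5 concludes. Section 6 contains the proofs.

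## 2. Basic concepts

Let $N=\{1,2,\dots\}$, and let $\Omega=\{0,1\}^N$ be the set of paths, with the product topology. The outcome of path $s$ in period $t$ is $s(t)$, and its first $t$ outcomes form the history $s|t$. The cylinder of paths that extend a history $h$ is $C(h)$. The set $\Delta(\Omega)$ of *theories*, or Borel probability measures on $\Omega$, carries the weak\* topology. The fair-coin measure is $\lambda$. A subset of a compact metric space is *comeager* if its complement is of the first category. Throughout, $\varepsilon\in[0,1)$.

**Definition 1.** *A test is a Borel function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$. Its acceptance sets are $A_P=\{s:T(s,P)=1\}$. It accepts the data-generating process with probability $1-\varepsilon$ if (1.1) holds. It rejects in finite time if every rejection set $\Omega\setminus A_P$ is open.*

A *random generator of theories* is a Borel probability measure $\zeta$ on $\Delta(\Omega)$. Bob's chance of passing on path $s$, and his *revelation set*, are

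$$\pi_\zeta(s)=\zeta\{P:T(s,P)=1\},\qquad R_\zeta=\{s:\pi_\zeta(s)=0\}.$$

We next describe what Bob knows.

**Definition 2.** *A gap is a set $D\subseteq N$. A law for $D$ is a family $\varphi=(\varphi_t)_{t\notin D}$, where $\varphi_t$ assigns an outcome to each list of outcomes in the periods of $D$ before $t$. The set of paths on which $s(t)$ is given by $\varphi_t$ for all $t\notin D$ is denoted $\Omega(D,\varphi)$. The law has range $r$ if each $\varphi_t$ depends only on the periods in $D\cap[t-r,t)$. It has finite range if it has range $r$ for some $r\ge0$.*

Bob knows that the path lies in $\Omega(D,\varphi)$, and nothing else. His generator $\zeta$ may depend on $D$, $\varphi$ and the test. Restricting a path to $D$ is a homeomorphism from $\Omega(D,\varphi)$ onto $\{0,1\}^D$.

Range 0 means that Bob knows the outcomes outside $D$ outright. The uninformed expert of the literature has $D=N$. Finite range means that the effect of each unknown outcome dies out within a fixed number of periods. It is more restrictive than a Markov property, under which an effect can be handed on indefinitely.

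**Definition 3.** *Let $T$ accept the data-generating process with probability $1-\varepsilon$.*

1. *$T$ exposes the gap $D$ if, for every law $\varphi$ of finite range and every $\zeta$, the set $R_\zeta\cap\Omega(D,\varphi)$ is comeager in $\Omega(D,\varphi)$.*
2. *$T$ overlooks the gap $D$ if, for every $\delta>0$, there are a law $\varphi$ of range 0 and a generator $\zeta$ such that $\pi_\zeta\ge1-\varepsilon-\delta$ everywhere on $\Omega(D,\varphi)$.*

These are opposite extremes. If his gap is exposed, then in the worst case Bob is certain to fail. If it is overlooked, then some expert with that gap has essentially the same guarantee as one who knows the data-generating process.

**Definition 4.** *A rate is a nondecreasing, unbounded function $g:N\to N$.*

We write $|D|_n$ for the number of elements of $D\cap\{1,\dots,n\}$.

## 3. Main result

**Proposition 1.** *Fix a rate $g$ and $\varepsilon\in[0,1)$. There is a test that accepts the data-generating process with probability $1-\varepsilon$ and exposes every gap $D$ such that*

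$$|D|_n\ge g(n)\quad\text{for infinitely many }n. \tag{3.1}$$

*If $\varepsilon>0$, the test rejects in finite time.*

The test depends only on $g$ and $\varepsilon$. No theory is excluded, and $\varepsilon$ may be zero. Suppose that Alice pays for the theory and imposes a larger penalty upon rejection. If $\varepsilon$ is small, an informed expert takes this contract. An expert who evaluates it by the worst case declines it as soon as his gap satisfies (3.1) and his law has finite range.

Bob's knowledge may also be probabilistic.

**Corollary 1.** *Let $T$ be the test of proposition 1, and let $D$ satisfy (3.1). For every probability measure $\mu$ on $\{0,1\}^{N\setminus D}$ and every $\zeta$, there is a process $Q\in\Delta(\Omega)$ with marginal $\mu$ such that $Q(R_\zeta)=1$.*

So knowing the exact joint distribution of all outcomes outside $D$ does not protect Bob. The process $Q$ may correlate the outcomes in $D$ with both earlier and later outcomes.

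The two limits found by Olszewski and Sandroni (2009a) remain in force. The date of rejection cannot be bounded. Moreover, if Bob holds a prior over the unknown outcomes, he can pass with high prior probability.

### 3.1. Comparison with the literature

The case $D=N$ of proposition 1 recovers the conclusion of Olszewski and Sandroni (2009b), which is the closest earlier result. Their global category test fixes a dense sequence of paths $s^1,s^2,\dots$, on which it accepts every theory. Let $t(i,P)$ be the first $t$ with

$$P\big(C(s^i|t)\setminus\{s^i\}\big)\le2^{-1-i}.$$

The test can reject $P$ only on the union of the cylinders $C(s^i|t(i,P))$.

Suppose that Bob knows, for each $i$, one period $t_i$ in which the path differs from $s^i$. He can put weight $2^{-i}$ on a path in $C(s^i|t_i)$ other than $s^i$. Then $t(i,P)>t_i$ for all $i$, and he passes for sure. Unless the path eventually coincides with some $s^i$, the periods $t_i$ can be chosen to grow arbitrarily fast.

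A recoding of the data removes part of this weakness. If $D$ meets every block of a partition of $N$ into finite intervals that Alice knows, and the law has range 0, she can apply the global category test to the parities of the blocks. The difficulty in proposition 1 is that ignorance may be intermittent.

This difficulty defeats every test that can be passed by naming large enough bounds. Suppose that there are Borel statistics $f_1,f_2,\dots:\Omega\to\{0,1,2,\dots\}$ with the following property: whatever bounds are placed on them, some theory is accepted on all paths that respect the bounds. For the global category test, $f_i$ is the first period in which the path leaves $s^i$, and $f_i(s^i)=0$. *Every such test overlooks a gap of upper density one.* Indeed, the $f_i$ are all continuous on one comeager set. By lemma 4 below, that set contains some $\Omega(D,\varphi)$ with $\varphi$ of range 0 and $D$ of upper density one. On this compact set each $f_i$ is bounded.

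Other positive results restrict the permissible theories (Olszewski and Sandroni (2009a), Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010), Pomatto (2021)) or give the tester a prior (Stewart (2011)). There the test is designed for a set of processes, or a prior, that Alice knows. Whitmeyer and Zhang (2026) screen experts by their ability to acquire information in a static model. In proposition 1, a single test accepts every true theory and works against uncountably many states of knowledge, without Alice knowing which one she faces.

Our construction borrows three ideas from other fields.

- The pattern of audits is modeled on the graph $G_0$ of Kechris, Solecki and Todorcevic (1999), and our category argument adapts theirs. That graph has no countable coloring with the Baire property. Miller (2008) shows that its measure-theoretic chromatic number is nevertheless at most three.
- The bound on a true theory's mistakes uses the orientation argument behind the one-inclusion algorithm of Haussler, Littlestone and Warmuth (1994).
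- Modular sums are a standard way to process data in which only some unidentified bits are free (Kamp and Zuckerman (2007)).

### 3.2. The test and a sketch of the proof of proposition 1

**Blocks.** Choose $0=n_0<n_1<n_2<\cdots$ with $g(n_k)\ge5^{k+1}$ for $k\ge1$. Block $k$ is $I_k=(n_{k-1},n_k]$. Fix a prime $p_k$ with $2^k<p_k<2^{k+1}$. The *checksum* of block $k$ is

$$c_k(s)=\Big(\sum_{t\in I_k}2^{\,t\bmod k}\,s(t)\Big)\bmod p_k .$$

Write the last $k$ binary digits of $c_k(s)$ as $(a_k,b_k)$, where $a_k\in\{0,1\}^{k-1}$ and $b_k\in\{0,1\}$.

**Audits.** Block $k$ is *audited* if

$$a_k=(b_1,\dots,b_{k-1}).$$

For $m\ge k$, the *$(k,m)$-record* of a path consists of $a_1,\dots,a_m$ and all $b_j$ with $j\le m$ and $j\ne k$. It determines whether block $k$ is audited. The *guess* of a theory $P$ at horizon $m$ is the value of $b_k$ that has the higher $P$-probability jointly with the observed $(k,m)$-record. Ties are resolved in favor of 0.

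Let $e_{k,m}(P)$ be the $P$-probability that block $k$ is audited and this guess is wrong. Let $e_k(P)=\inf_{m\ge k} e_{k,m}(P)$, and let $m(k,P)$ be the first $m\ge k$ such that

$$e_{k,m}(P)\le e_k(P)+2^{-k}.$$

**Verdict.** The theory $P$ makes a *mistake* at $k$ if block $k$ is audited and its guess at horizon $m(k,P)$ is wrong. The test accepts $P$ if and only if the total number of mistakes is less than $2/\varepsilon$. When $\varepsilon=0$, this means that the number is finite.

Why does a true theory pass? Call two paths *$k$-twins* if block $k$ is audited on both, their values of $b_k$ differ, and all their other $a_j$ and $b_j$ coincide. Up to any finite horizon, the audit rule makes the twin relation on these digits a forest. Root each tree, and always guess the twin nearer to the root. This rule errs at most once, whatever the data. At each audit a true theory's own guess is at least as likely to be right, so it cannot expect many mistakes.

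Why does Bob fail? Every theory makes a mistake on one of any two $k$-twins. By controlling the unknown outcomes, Nature can produce twins at infinitely many blocks. A category argument shows that any nonnegligible Borel set of the paths Bob considers possible contains twins at arbitrarily late blocks.

Randomizing does not help Bob. The paths on which he has a chance can be covered by countably many Borel sets such that, within each, any two paths are free of late mistakes under one common theory. None of these sets contains late twins, so all of them are negligible.

## 4. Limits of the main result

Proposition 1 assumes that the gap satisfies (3.1) and that the law has finite range. We examine these assumptions in turn.

### 4.1. Very sparse gaps

**Proposition 2.** *Let $T$ accept the data-generating process with probability $1-\varepsilon$. There is a rate $g$ such that $T$ overlooks every gap $D$ with $|D|_n\le g(n)$ for all large $n$.*

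The experts who pass are not exceptional. The proof shows that one generator works for a set of known outcomes whose fair-coin probability is arbitrarily close to one. Propositions 1 and 2 together give a complete classification.

**Corollary 2.** *Let $\mathcal D$ be any family of gaps.*

1. *If there is a rate $g$ such that every $D\in\mathcal D$ satisfies (3.1), then one test accepts the data-generating process with probability one and exposes every $D\in\mathcal D$.*
2. *Otherwise, for every $\varepsilon\in[0,1)$, every test that accepts the data-generating process with probability $1-\varepsilon$ overlooks some $D\in\mathcal D$.*

For example, one test exposes all gaps of positive upper density, and no test exposes all infinite gaps. Only the number of unknown periods up to each date matters.

When $\varepsilon=0$, the expert in proposition 2 can simply announce $\lambda$. For such tests the boundary in corollary 2 is therefore the same whether or not Bob may randomize.

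### 4.2. Laws of unbounded range

Now let the outcomes that Bob knows depend on unknown outcomes in the remote past.

**Proposition 3.** *Let $T$ accept the data-generating process with probability $1-\varepsilon$, and let $\delta>0$. There is a partition of $N$ into finite intervals with the following property. For every gap $D$ that is disjoint from infinitely many of these intervals, there are a law $\varphi$, not necessarily of finite range, and a generator $\zeta$ such that*

$$\pi_\zeta(s)\ge1-\varepsilon-\delta\quad\text{for every }s\in\Omega(D,\varphi).$$

The intervals that $D$ avoids may be as far apart as we like, so $D$ can have upper density one. Olszewski and Sandroni (2009a) show that Bob can survive one spell of complete ignorance of any given length. Proposition 3 shows that, under a suitable law, he can survive infinitely many such spells and pass forever. This holds for every test, including ours.

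Here randomization is essential. Consider the test that finds, for each $k$, a least likely string of outcomes under $P$ in the periods $[2^k,2^{k+1})$. It rejects if infinitely many of these strings occur. By the Borel–Cantelli lemma it accepts the data-generating process with probability one. If $D$ contains infinitely many of these dyadic intervals, then every single theory fails on some path in $\Omega(D,\varphi)$, whatever the law.

The idea of the proof is that a Borel test is well behaved on a comeager set of theories. That set contains a compact family whose forecasts are prescribed on the intervals that $D$ avoids and are nearly arbitrary on $D$. The minimax theorem applies to this family. Because the prescribed forecasts may depend on the whole past, Nature need not be able to create twins.

## 5. Conclusion

With unbounded data, a test can do much more than separate complete knowledge from complete ignorance. Given any rate, one test exposes every expert whose ignorance reaches that rate infinitely often, provided that the unknown outcomes affect the known ones for only a bounded time. The tester need not know where the ignorance lies, and some rate is always needed.

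If the effects of unknown outcomes can last indefinitely, no test offers this guarantee, even against experts whose unknown periods have upper density one.

## 6. Proofs

We use standard facts about Borel sets and maps from Kechris (1995).

**Lemma 1.** *For every theory $P$ and every $m$, $\sum_{k\le m}e_{k,m}(P)\le1$.*

**Proof:** Fix values $a=(a_1,\dots,a_m)$. Define a graph on $\{0,1\}^m$ as follows. Two vertices $b$ and $b'$ are joined by an edge of *level $k$* if they differ only in coordinate $k$ and $(b_1,\dots,b_{k-1})=a_k$.

This graph has no cycle. Suppose that it had one, and let $k$ be the highest level among its edges. Coordinate $k$ changes an even number of times around the cycle, so the cycle has two distinct edges of level $k$. All its vertices share the coordinates above $k$. But $a_k$ and these coordinates determine a unique edge of level $k$, a contradiction.

For each $a$, choose a root in each component. A $(k,m)$-record in which block $k$ is audited specifies $a$ and one edge of level $k$, and the true vector $(b_1,\dots,b_m)$ is an endpoint of that edge. Consider the rule that guesses the $k$-th coordinate of the endpoint nearer to the root. It errs only if the true vector is the farther endpoint. Each vertex is the farther endpoint of at most one edge. So on every path the rule errs at no more than one audited block $k\le m$, and its error probabilities under $P$ sum to at most 1.

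For each $k$, the guess of $P$ minimizes the error probability on every $(k,m)$-record. Hence $e_{k,m}(P)$ is at most the error probability of this rule at $k$. ■

Each $e_{k,m}$ is continuous in $P$, being a finite sum of minima of probabilities of clopen sets. So $e_k$ and $m(k,\cdot)$ are Borel, and so is the set of pairs $(s,P)$ at which there is a mistake at $k$. Thus the test of section 3.2 is Borel.

**Lemma 2.** *For the test of section 3.2 and any $\zeta$, the set $\Omega\setminus R_\zeta$ is covered by countably many Borel sets $W$ with the following property: for some $j$, $W$ contains no pair of $k$-twins with $k>j$.*

**Proof:** Let $H_j(s)$ be the set of theories that make no mistake on $s$ at any $k>j$. Let $\mathcal U$ be a countable algebra that generates the Borel sets of $\Delta(\Omega)$. For $j\in N$ and $U\in\mathcal U$, put

$$W(j,U)=\Big\{s:\ \zeta\big(H_j(s)\cap U\big)>\tfrac12\zeta(U)\Big\}.$$

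This set is Borel by Fubini's theorem.

Suppose that $\pi_\zeta(s)>0$. An accepted theory makes finitely many mistakes, so $\alpha=\zeta(H_j(s))>0$ for some $j$. Choose $U\in\mathcal U$ with $\zeta(U\,\triangle\,H_j(s))<\alpha/3$. Then $\zeta(H_j(s)\cap U)>2\alpha/3$ and $\zeta(U\setminus H_j(s))<\alpha/3$, so $s\in W(j,U)$.

If $s,s'\in W(j,U)$, then $H_j(s)$ and $H_j(s')$ each occupy more than half of $U$. So some theory $P$ belongs to both. If $s$ and $s'$ were $k$-twins, they would have the same $(k,m(k,P))$-record, and $P$ would make a mistake at $k$ on one of them. This is impossible for $k>j$. ■

**Lemma 3.** *Let $\varphi$ have range $r<k$, and let $|D\cap I_k|\ge4^k$. Fix the outcomes in $D\cap[1,n_{k-1}]$. For each $c\in\{0,\dots,p_k-1\}$ there is an assignment $v_c$ of outcomes to $D\cap I_k$ that gives checksum $c_k=c$ under $\varphi$. The assignments $v_c$ can be chosen to agree with one another in the last $r$ periods of $I_k$.*

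**Proof:** List $D\cap I_k$ as $d_1<d_2<\cdots$. It has at least $4^k\ge k2^{k+1}>kp_k$ elements. Select the $p_k-1$ periods

$$d_1,\ d_{k+1},\ d_{2k+1},\ \dots,\ d_{(p_k-2)k+1}.$$

The windows $[d,d+k-1]$ that start at selected periods $d$ are disjoint and lie in $I_k$. In particular, no selected period is among the last $r$ periods of $I_k$. Set the outcomes in the unselected periods of $D\cap I_k$ to 0.

Switch the outcome in a selected period $d$ from 0 to 1. Since $r<k$, the path changes only within the window of $d$, and the change does not depend on the outcomes in the other selected periods. The weights $2^{\,t\bmod k}$ in a window are distinct powers of two below $2^k$. The weighted sum therefore changes by a nonempty signed sum of such powers. This number is nonzero and has absolute value less than $2^k<p_k$, so it is nonzero modulo $p_k$.

The attainable checksums are thus a constant plus the subset sums of $p_k-1$ nonzero residues. No nonempty proper set of residues modulo a prime is invariant under a nonzero shift. So each additional residue enlarges the set of subset sums until it contains all $p_k$ residues. ■

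**Proof of proposition 1:** By lemma 1, $\sum_{k\le m}e_k(P)\le1$ for every $m$. The expected number of mistakes of $P$ under $P$ is therefore at most

$$\sum_k\big(e_k(P)+2^{-k}\big)\le2 .$$

So the number of mistakes is almost surely finite. For $\varepsilon>0$, Markov's inequality shows that it is at least $2/\varepsilon$ with probability at most $\varepsilon$. This gives (1.1). For fixed $P$, a mistake at $k$ depends on finitely many outcomes, so the rejection set is open when $\varepsilon>0$.

Let $D$ satisfy (3.1). Then $|D\cap I_k|\ge4^k$ for infinitely many $k$. Otherwise there would be a constant $B$ such that, for all large $k$ and all $n\in I_k$,

$$|D|_n\le B+4^{k+1}<5^k\le g(n_{k-1})\le g(n).$$

Fix $\zeta$ and a law $\varphi$ of range $r$, and identify $\Omega(D,\varphi)$ with $\{0,1\}^D$. It suffices to show that each set $W$ in lemma 2 meets $\Omega(D,\varphi)$ in a first-category subset. Suppose that some $W$, with associated index $j$, does not. Since $W$ has the Baire property, it is comeager in a cylinder of $\{0,1\}^D$ that fixes the outcomes in $D\cap[1,n]$ for some $n$.

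Choose $k>\max\{j,r\}$ such that $n_{k-1}\ge n$ and $|D\cap I_k|\ge4^k$. Extend the fixed outcomes to an assignment $u$ on $D\cap[1,n_{k-1}]$. Together with $\varphi$, this determines $b_1,\dots,b_{k-1}$. Since $p_k>2^k$, lemma 3 gives assignments $v^0$ and $v^1$ on $D\cap I_k$ that agree in the last $r$ periods of $I_k$ and yield

$$a_k=(b_1,\dots,b_{k-1}),\qquad b_k=0\ \text{ and }\ b_k=1\text{, respectively.}$$

For $i=0,1$, the set of continuations $w\in\{0,1\}^{D\cap(n_k,\infty)}$ with $(u,v^i,w)\in W$ is comeager. By Baire's theorem some $w$ lies in both sets. The two resulting paths coincide before $I_k$. They also coincide after $I_k$, because $\varphi$ has range $r$. So they are $k$-twins in $W$ with $k>j$, a contradiction. ■

**Proof of corollary 1:** Every element of $\{0,1\}^{N\setminus D}$ defines a law of range 0. By proposition 1, the Borel set $R_\zeta$ therefore projects onto $\{0,1\}^{N\setminus D}$. By the Jankov–von Neumann theorem (Kechris (1995), theorem 18.1), this projection has a universally measurable right inverse with values in $R_\zeta$. Let $Q$ be the image of $\mu$ under it. ■

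The next proof uses the following result.

**Effectiveness bound** (Olszewski and Sandroni (2009a); proposition 3 of the working paper). *If $T$ accepts the data-generating process with probability $1-\varepsilon$, then for every $Q\in\Delta(\Omega)$ and all $\delta,\nu>0$ there is a $\zeta$ with $Q\{\pi_\zeta\ge1-\varepsilon-\delta\}\ge1-\nu$.*

They state it for $\varepsilon>0$. For $\varepsilon=0$, it holds with $\zeta$ concentrated on $Q$.

**Proof of proposition 2:** By the effectiveness bound and the regularity of $\lambda$, for each $j\in N$ there are a generator $\zeta_j$ and an open set $O_j$ such that $\lambda(O_j)\le4^{-j}$ and $\pi_{\zeta_j}\ge1-\varepsilon-1/j$ outside $O_j$.

Let $O_{j,n}$ be the union of the cylinders of length $n$ contained in $O_j$. These sets increase to $O_j$. Choose $0=m_0<m_1<m_2<\cdots$ such that

$$\lambda(O_j\setminus O_{j,m_i})\le4^{-i}\quad\text{whenever }j\le i.$$

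Put $g(n)=i$ for $m_{i-1}<n\le m_i$.

Let $|D|_n\le g(n)$ for all large $n$, and take $j$ so large that $|D|_{m_i}\le i$ for all $i\ge j$. The set $O_j$ is the union of

$$E_j=O_{j,m_j}\qquad\text{and}\qquad E_i=O_{j,m_i}\setminus O_{j,m_{i-1}}\quad(i>j).$$

For each $i\ge j$, the set $E_i$ depends only on the first $m_i$ outcomes and has $\lambda(E_i)\le4^{1-i}$. The paths that can be moved into $E_i$ by changing outcomes in $D$ form a union of at most $2^i$ sets of the same measure as $E_i$. So the paths that can be moved into $O_j$ in this way have measure at most

$$\sum_{i\ge j}2^i4^{1-i}=8\cdot2^{-j}.$$

Take any other path $y$, and let $\varphi$ be the law of range 0 that prescribes $y$ outside $D$. Then $\Omega(D,\varphi)$ misses $O_j$, so $\pi_{\zeta_j}\ge1-\varepsilon-1/j$ on it. Since $j$ can be arbitrarily large, $T$ overlooks $D$. ■

**Proof of corollary 2:** Part 1 is proposition 1. For part 2, take the rate $g$ that proposition 2 associates with the test. Some $D\in\mathcal D$ violates (3.1), so $|D|_n<g(n)$ for all large $n$. ■

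The proof of proposition 3 needs two standard lemmas, whose short proofs we include. The first goes back to Talagrand (1980). In both, $X=\prod_tX_t$ is a product of nonempty finite sets.

**Lemma 4.** *Let $G\subseteq X$ be comeager. There are $z\in X$ and a partition of $N$ into finite intervals such that every $x$ that agrees with $z$ on infinitely many of the intervals belongs to $G$.*

**Proof:** Let $U_1\supseteq U_2\supseteq\cdots$ be dense open sets whose intersection lies in $G$. Suppose that the first $i-1$ intervals cover $[1,n]$. Go through the finitely many prefixes of length $n$, each time extending a common string. This produces a nonempty string $w$ such that every prefix followed by $w$ defines a cylinder inside $U_i$. Let the $i$-th interval consist of the periods occupied by $w$, and let $z$ equal $w$ there. A point that agrees with $z$ on infinitely many intervals lies in infinitely many $U_i$, hence in all of them. ■

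Give the space of compact subsets of $\Omega$ the Vietoris topology.

**Lemma 5.** *Let $x\mapsto P_x$ be a Borel map from $X$ to $\Delta(\Omega)$, and let $B\subseteq X\times\Omega$ be Borel, with sections $B_x$. For every $\eta>0$ there is a Borel map $x\mapsto K(x)$ into the compact subsets of $\Omega$ such that $K(x)\subseteq B_x$ and $P_x(B_x\setminus K(x))\le\eta$.*

**Proof:** The claim holds for clopen $B$, with $K(x)=B_x$. Suppose that it holds for $B^1,B^2,\dots$, and take maps $K^i$ with errors $\eta2^{-i-1}$. For $B=\bigcap_iB^i$, use $\bigcap_iK^i(x)$. For $B=\bigcup_iB^i$, use $\bigcup_{i\le n(x)}K^i(x)$, where $n(x)$ is the first $n$ with

$$P_x\Big(B_x\setminus\bigcup_{i\le n}B^i_x\Big)\le\eta/2 .$$

Both maps are Borel. All Borel sets are generated from the clopen sets by countable unions and intersections. ■

**Proof of proposition 3:** Put $v=1-\varepsilon-\delta$.

*Step 1: a compact family of theories.* Choose positive integers $q_t$ with $\sum_t1/q_t\le\delta/2$. Let $X_t$ be the set of functions from $\{0,1\}^{t-1}$ to $\{0,1/q_t,\dots,1\}$. For $x\in X$, let $P_x$ be the theory that forecasts outcome 1 with probability $x_t(h)$ after the history $h$ of length $t-1$. The map $x\mapsto P_x$ is continuous.

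By lemma 5 there is a Borel map $K$ such that

$$K(x)\subseteq A_{P_x}\qquad\text{and}\qquad P_x(K(x))\ge1-\varepsilon-\delta/2 .$$

The restriction of $K$ to some comeager set $G$ is continuous (Kechris (1995), theorem 8.38). Apply lemma 4 to $G$, obtaining $z$ and the partition.

Let $D$ be disjoint from infinitely many of the intervals, and put

$$Y=\{x:x_t=z_t\text{ for all }t\notin D\}.$$

Then $Y$ is a compact subset of $G$. Hence $\{(x,s)\in Y\times\Omega:s\in K(x)\}$ is closed.

*Step 2: minimax.* Let $\Lambda$ be the convex set of theories $Q$ such that

$$Q(C(h1))=z_t(h)\,Q(C(h))\quad\text{for all }t\notin D\text{ and }h\in\{0,1\}^{t-1}.$$

Given $Q\in\Lambda$, round its forecasts in the periods of $D$ to the grid, choosing arbitrarily after null histories. This gives a point $x\in Y$. Coupling the two processes period by period shows that $Q$ and $P_x$ differ by at most $\sum_t1/q_t\le\delta/2$ on every event. Hence $Q(K(x))\ge v$.

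The function $(\xi,Q)\mapsto\int Q(K(x))\,d\xi(x)$ on $\Delta(Y)\times\Lambda$ is affine in each argument. It is upper semicontinuous in $\xi$, and $\Delta(Y)$ is compact. Under these conditions, theorem 2 of Fan (1953) says that the maximum over $\xi$ and the infimum over $Q$ can be interchanged. So there is $\xi\in\Delta(Y)$ such that the function $f(s)=\xi\{x:s\in K(x)\}$ satisfies

$$\int f\,dQ\ge v\quad\text{for every }Q\in\Lambda. \tag{6.1}$$

By step 1, $f$ is upper semicontinuous. If $\zeta$ is the image of $\xi$ under $x\mapsto P_x$, then $\pi_\zeta\ge f$.

*Step 3: a deterministic law.* Let $f_n(s)$ be the maximum of $f$ on $C(s|n)$. By upper semicontinuity, $f_n$ decreases to $f$.

Consider the $n$-period game of perfect information with payoff $f_n$, in which a minimizer chooses the outcomes in $D$ and a maximizer chooses the others. By backward induction, it has a value $w_n$ and optimal pure strategies. Extend the minimizer's optimal strategy arbitrarily beyond period $n$, and play it against the forecasts $z$ outside $D$. This defines a process $Q\in\Lambda$ under which $f_n\le w_n$ almost surely. By (6.1), $w_n\ge v$.

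The maximizer's optimal strategy therefore gives a law $\varphi$ with $f_n\ge v$ on $\Omega(D,\varphi)$. The laws with this property form a nonempty closed subset $\Phi_n$ of the compact space of all laws for $D$, and $\Phi_{n+1}\subseteq\Phi_n$. Take $\varphi\in\bigcap_n\Phi_n$. Then $\pi_\zeta\ge f\ge v$ on $\Omega(D,\varphi)$. ■
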